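# Deterministic Dynamic Programming at Polynomial Cost per State for Complete SIS Networks with Low Transmission

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Markov decision processes on Susceptible-Infected-Susceptible (SIS) networks with $N$ nodes, where each node changes status with probability at most $p$ per step. Péron et al. bounded the loss of value iteration restricted to transitions that change at most $K$ nodes. Their bound needs $K\ge Np$, so for fixed $p$ the work per state remains exponential in $N$.

For $p\le0.046$, we give a deterministic algorithm that replaces their truncation factor $\exp(-2(K+1-Np)^2/N)$ by $4N(9p)^{K+1}$, whenever the latter is at most 1. It uses $\mathrm{poly}(N)2^{O(K)}$ arithmetic operations per state, action and iteration. A logarithmic $K$ therefore suffices, and an $\epsilon$-optimal policy costs polynomial work for each of the $2^N$ states. The network may be complete and directed. The exponent of $1/\epsilon$ is below the exponent 2 of optimal sampling methods, and tends to zero with $p$.

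For unrestricted $p$, we obtain a smaller saving on all networks, and Bellman backups in $2^{N+o(N)}$ operations on two special classes.

**KEYWORDS:** Markov decision process; SIS networks; Approximate dynamic programming; Curse of dimensionality; Subset convolution

## 1 INTRODUCTION

SIS networks describe a pest or a disease that spreads between sites and can return after being removed. Deciding which sites to treat is a Markov decision process (MDP) with $2^N$ states. Dynamic programming meets two obstacles: it must list the states, and for each state it must average over exponentially many successors. These are the first and second curses of dimensionality. This paper concerns the second.

### 1.1 The guarantee for the *Neighbor* algorithm

Motivated by mosquito control in the Torres Strait, Péron, Bartlett, Becker, Helmstedt and Chadès [1] introduced the *Neighbor* algorithm. It runs $H$ rounds of value iteration and discards successors that differ from the current state in more than $K$ nodes. For $K\ge Np$, their main result bounds its loss by

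$$\frac{R_{max}\gamma^H}{1-\gamma}+\frac{R_{max}\gamma}{(1-\gamma)^2}\exp\Big(-\frac{2(K+1-Np)^2}{N}\Big),\tag{1}$$

where $\gamma$ is the discount factor and $R_{max}$ the largest reward.

Each state retains $\binom N{\le K}=\sum_{k\le K}\binom Nk$ successors. For fixed $p<1/2$ this is at least $2^{(h(p)-o(1))N}$, where $h$ is the binary entropy. The second curse is thus weakened but still present. We remove it for $p\le0.046$, without randomization and without any assumption on the shape of the network.

### 1.2 Approximate approaches

Three other families of methods are relevant.

First, factored solvers use decision diagrams [2] or basis functions [3]. Their efficiency or accuracy depends on structure that a complete network need not have.

Second, online planners avoid listing the states, at a cost exponential in the effective horizon [4]. That dependence is unavoidable for general simulators [4, 5].

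Third, sampling gives the strongest general guarantee we know of for computing a whole policy. For rewards in $[0,1]$ and $\epsilon\le1$, an $\epsilon$-optimal policy can be found with high probability using $\tilde O((1-\gamma)^{-3}\epsilon^{-2})$ samples and operations per state-action pair [6]. This rate is optimal for methods that only see samples; see [7] for sharp bounds. The high-precision method of [6] avoids the factor $\epsilon^{-2}$, but needs exact products with the transition matrix.

Our *Sweep* algorithm writes the simultaneous update of all nodes as a product of $N$ operators with signed entries, and truncates each factor separately. We prove that the truncation errors are not amplified by the remaining factors, even if some nodes influence the whole network. We also show that each truncated factor can be applied to all states at once.

Several tools are borrowed. The monotone form of value iteration is from [8], and fast subset convolution is from [9]. Our grouping of terms is a form of color coding [10], and resembles the grouping of commuting terms in quantum tomography and simulation [11, 12]. Weighted locality norms and corrections by inverse evolution are familiar in quantum dynamics [13, 14]. To our knowledge, the factorization and stability bound for SIS dynamics, and the resulting guarantees, are new.

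## 2 MATERIAL AND METHODS

### 2.1 Markov decision processes

We consider a finite action set $A$, rewards $0\le r(s,a)\le R_{max}$, a discount factor $0<\gamma<1$ and transition matrices $P_a$. The value of a stationary policy $\pi$ is $V_\pi$, and $\pi^*$ is an optimal policy. A *backup* is the computation of $P_aV$ at all states, for one action.

For an operator, $\|\cdot\|$ denotes the norm induced by $\|\cdot\|_\infty$. We count arithmetic operations, comparisons and table accesses at unit cost.

### 2.2 SIS-MDPs

We use the model of [1]. A state $s\in\{0,1\}^N$ is identified with its set of infested nodes. Given $s$ and an action $a$, the nodes move independently. An infested node $i$ is cured with probability $a_i$. A susceptible node $i$ becomes infested with probability

$$q_i(s)=1-\prod_{j}(1-p_{ji}s_j),\qquad p_{ii}=0 .$$

Let $p$ be the largest of all the $a_i$ and $q_i(s)$. Our main result assumes that all $a_i<1$ and that, for some $\lambda>0$,

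$$\frac{\sum_j p_{ji}}{1-a_i}\le\lambda\le\frac1{20}\qquad\text{for every node } i\text{ and action } a.\tag{2}$$

Since $\sum_jp_{ji}\le-\ln(1-p)$, condition (2) holds with $\lambda=1.08p$ whenever $0<p\le0.046$. In that case $8\lambda<9p$. The condition also allows large cure probabilities if transmission is correspondingly low. It does not limit the total transmission *out of* a node, which may be of order $N$.

### 2.3 Value iteration with approximate backups

Suppose that we can apply operators $\tilde P_a$ with $\|\tilde P_a-P_a\|\le\eta$. Put $\bar V=R_{max}/(1-\gamma)$.

**Algorithm 1** (monotone value iteration, after [8])

1. Set $V=0$ and choose any policy $\pi$.
2. Repeat $H$ times:
   - For all $s,a$, compute $Q(s,a)=r(s,a)+\gamma(\tilde P_aV)(s)-\gamma\eta\bar V$.
   - Wherever $\max_aQ(s,a)>V(s)$, set $V(s)$ to this maximum and $\pi(s)$ to a maximizer.
3. Output $\pi$.

**Lemma 1.** *The output satisfies*

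$$\|V_{\pi^*}-V_\pi\|_\infty\le\frac{R_{max}\gamma^H}{1-\gamma}+\frac{2\eta R_{max}\gamma}{(1-\gamma)^2}.$$

*If $0\le\tilde P_a\le P_a$ entrywise, the shift $-\gamma\eta\bar V$ can be omitted, and the factor 2 disappears.*

*Proof.* Let $\mathcal T_\pi$ and $\mathcal T$ be the exact policy and optimal Bellman operators. We maintain the invariant $0\le V\le\mathcal T_\pi V$, which holds initially. It implies $V\le V_\pi\le\bar V$, and hence

$$r+\gamma P_aV-2\gamma\eta\bar V\le Q\le r+\gamma P_aV .$$

The updated pair $(V',\pi')$ therefore satisfies $V\le V'\le\mathcal T_{\pi'}V\le\mathcal T_{\pi'}V'$, which preserves the invariant. It also satisfies $V'\ge\mathcal TV-2\gamma\eta\bar V$, so

$$\|V_{\pi^*}-V'\|_\infty\le\gamma\|V_{\pi^*}-V\|_\infty+2\gamma\eta\bar V.$$

Iterate this inequality and use $V\le V_\pi$. In the entrywise case, the unshifted $Q$ obeys the same inequalities without the factor 2. □

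### 2.4 The *Sweep* algorithm

Fix an action $a$ and assume (2). Put $c_i=1/(1-a_i)$ and $u_i(s)=c_iq_i(s)\le\lambda$. We also write $u_i$ for the operator of multiplication by this function. Define

$$(X_iV)(s)=s_iV(s),\qquad (F_iV)(s)=(1-s_i)V(s\cup\{i\}),\qquad D_i=F_i+X_i-I .$$

Thus $(D_iV)(s)=V(s\cup\{i\})-V(s)$, and $\|D_i\|\le2$.

**Numbering the nodes.** Let $W_{ji}=c_ip_{ji}$ and

$$\Gamma=2W\big(I-\tfrac52W\big)^{-1}=2\sum_{n\ge0}\big(\tfrac52\big)^nW^{n+1}.$$

The columns of $W$ sum to at most $1/20$, so those of $\Gamma$ sum to at most $4/35$. By averaging, every nonempty set $U$ of nodes contains a node $l$ with $\sum_{m\in U}\Gamma_{lm}\le4/35$. Repeatedly remove such a node and give it the smallest unused number. Then

$$\sum_{m>l}\Gamma_{lm}\le\tfrac4{35}\qquad\text{for every }l.\tag{3}$$

**Factoring the transition.** Let $J_k$ be the transition matrix in which each susceptible node $i\le k$ independently becomes infested with probability $u_i(s)$, and nothing else changes. Let $C$ be the transition matrix that independently cures each infested node $i$ with probability $a_i$. Since $u_i(1-a_i)=q_i$, we have $P_a=J_NC$.

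Each $J_k$ is triangular with a positive diagonal, and hence invertible. Moreover $J_0=I$ and $J_k=J_{k-1}+u_kJ_{k-1}D_k$. Therefore

$$P_a=G_1\cdots G_NC,\qquad G_k=J_{k-1}^{-1}J_k=I+B_kD_k,\qquad B_k=J_{k-1}^{-1}u_kJ_{k-1}.\tag{4}$$

For example, on the path $3\to1\to2$ without cures,

$$B_2=p_{12}\Big(X_1-\frac{p_{31}}{1-p_{31}}X_3F_1\Big).$$

Updating node 1 and then node 2 would wrongly let the infestation cross two edges in one step. The negative term cancels that event.

**Truncating the factors.** Replace every $p_{ji}$ by $tp_{ji}$, keeping the $c_i$ and the numbering fixed. Expand $B_k(t)=\sum_{m\ge1}B_{k,m}t^m$, and define

$$\tilde G_k=I+\Big(\sum_{m=1}^KB_{k,m}\Big)D_k,\qquad \tilde P_a=\tilde G_1\cdots\tilde G_NC .$$

**Algorithm 2** Sweep($K,H$)

1. For each action, number the nodes so that (3) holds.
2. Compute the factors $\tilde G_k$ and group their terms as in Appendix B.
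3. Run Algorithm 1 with these $\tilde P_a$ and with $\eta=2N(8\lambda)^{K+1}$.
4. Output the resulting policy $\pi_{Sw}$.

**Proposition 1.** *Assume (2) and $N(8\lambda)^{K+1}\le1/4$. Then*

$$\|V_{\pi^*}-V_{\pi_{Sw}}\|_\infty\le\frac{R_{max}\gamma^H}{1-\gamma}+\frac{R_{max}\gamma}{(1-\gamma)^2}\,4N(8\lambda)^{K+1}.$$

*Proof.* See Appendix A. □

The bound is useful once $K$ is of order $\log N/\log(1/\lambda)$, although a number of nodes proportional to $N$ may change in a typical step.

**Proposition 2.** *Assume (2) and $K\le N$. Sweep runs in*

$$O\big(|A|\,2^N\,(HN^42^K+5^K)\big)$$

*operations. The term $5^K$ can be omitted if $K\le N/5$.*

*Proof.* See Appendix B. □

The factor $N^K$ in the running time of [1] has become $2^{O(K)}$. This is what makes a logarithmic $K$ cost only polynomial work per state.

### 2.5 Larger probabilities

The following backups do not need (2). Each satisfies $0\le\tilde P_a\le P_a$, so Lemma 1 applies without the factor 2.

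**Proposition 3.** *A backup can be computed deterministically as follows.*

*(a) On any network, with $\eta=\Pr[\mathrm{Bin}(N,p)>K]$, in $O\big(N\sum_{k\le K}\binom Nk2^{N-k}\big)$ operations. In particular, an exact backup takes $O(N3^N)$ operations.*

*(b) Exactly, in $O(N^22^{N+b})$ operations, if $p_{ij}=p_{ji}<1$ for all $i,j$ and at most $b$ nodes have $a_i>0$.*

*(c) With $\eta=e^{-3N/m}$, in $O\big(N^22^N\binom N{\le9N/m}^3\big)$ operations, if $m\ge2$ is an integer and $\sum_{i,j}\ln^2(1-p_{ji})\le N/m^5$.*

*Proof.* See Appendix C. □

Part (a) is elementary. By Hoeffding's inequality it attains (1) for every $p$ and $K\ge Np$. For $K\le N/3$ it saves a factor $2^K/\mathrm{poly}(N)$ over *Neighbor*.

Part (b) covers undirected networks with a bounded number of treatments per step and no spontaneous recovery.

Part (c) covers any fixed $p<1$ when $\max_{i,j}p_{ji}\to0$ as $N\to\infty$. The sum of squares is then $o(N)$, so we can let $m\to\infty$ with $m\le\sqrt N$. This gives $\eta\le e^{-3\sqrt N}$ in $2^{N+o(N)}$ operations.

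## 3 RESULTS

We now express the cost in terms of the desired loss.

**Corollary 1.** *Assume (2), let $0<\epsilon\le R_{max}/(1-\gamma)$, and put*

$$M=\frac{8NR_{max}}{\epsilon(1-\gamma)^2},\qquad\theta=\frac1{\log_2(1/(8\lambda))}<0.76 .$$

*A policy with loss at most $\epsilon$ in every state can be computed deterministically in*

$$O\Big(|A|\,2^N\Big(\frac{N^4M^\theta\ln M}{1-\gamma}+M^{7\theta/3}\Big)\Big)$$

*operations. The last term can be omitted if $M\le2^{N/4}$.*

*Proof.* Take $H=\lceil\ln M/(1-\gamma)\rceil$ and the least $K$ with $(8\lambda)^{K+1}\le1/M$. Since $M\ge8N$, Proposition 1 applies, and the loss is at most $\epsilon/8+\epsilon/2$. Minimality of $K$ gives $2^K\le M^\theta$, so $5^K\le M^{7\theta/3}$.

If $K\le N$, apply Proposition 2, noting that $M\le2^{N/4}$ implies $K\le N/5$. If $K>N$, use the exact backups of Proposition 3(a) instead, since then $3^N\le2^NM^\theta$. □

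| Method | Type | Operations per action |
|---|---|---|
| Value iteration | deterministic | $4^N(1-\gamma)^{-1}$ |
| *Neighbor*, with $K\ge Np$ [1] | deterministic | at least $2^{(1+h(p))N}$ per iteration |
| Sampling [6] | randomized | $2^N(1-\gamma)^{-3}\epsilon^{-2}$ |
| *Sweep* | deterministic | $2^N(1-\gamma)^{-1-2\theta}\epsilon^{-\theta}$ |

*Table 1: Costs for fixed $0<p\le0.046$, $R_{max}=1$, $\epsilon\le1$ and $M\le2^{N/4}$. Logarithms and polynomial factors in $N$ are omitted.*

At $p=0.04$, for example, the exponential factor falls from about $2.37^N$ for *Neighbor* to $2^N$. The base 2 is optimal for any algorithm that outputs a policy table. Compared with sampling, *Sweep* has smaller exponents in both precision and horizon, and no failure probability. Its polynomial factor in $N$ is larger.

A sharper analysis of *Neighbor* could not give polynomial work per state. Fix $p,\gamma\in(0,1)$ and take a network without transmission, with reward equal to the number of susceptible nodes. One action does nothing, and the other cures each node with probability $p$. Consider a state with $N/2$ infested nodes.

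If $K\le Np/4$, *Neighbor* retains probability $o(1)$ under treatment, so it assigns treatment a continuation value $o(N)$. For $H\ge2$ it assigns inaction a continuation value of at least $N/2$. For large $N$ it therefore stays in this state forever. Comparison with a single treatment shows that it loses at least $\gamma pR_{max}/(2(1-\gamma))$.

## 4 DISCUSSION

Under (2), the second curse of dimensionality can be removed deterministically on every SIS network. The truncation order is governed by how far a correction spreads from one node, rather than by how many nodes change in the whole network.

The first curse remains, since we store a value for each state. Our results are asymptotic operation counts. We have not run experiments or analyzed floating-point error, and we claim no practical gain for *Sweep* on the 17-island instance of [1].

The constant $1/20$ is not optimized, but the series used in the proof do require low transmission. We leave open whether deterministic polynomial work per state is possible on all networks for every fixed $p<1$.

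## A PROOF OF PROPOSITION 1

By Lemma 1, it suffices to prove $\|\tilde P_a-P_a\|\le2N(8\lambda)^{K+1}$ for each action.

### A.1 Weighted norms

The operators $X_i,F_i$ at different nodes commute. At one node,

$$X_i^2=X_i,\qquad F_iX_i=F_i,\qquad X_iF_i=F_i^2=0 .$$

A *monomial* is an operator $X_LF_T=\prod_{i\in L}X_i\prod_{i\in T}F_i$ with $L\cap T=\emptyset$. Its *support* is $L\cup T$ and its *size* is $|L\cup T|$. The monomials are linearly independent, because $I,X_i,F_i$ are independent at each node. A product of two monomials is zero or a monomial supported on the union of their supports.

Let $\mathcal A_k$ be the algebra spanned by the monomials with $T\subseteq\{1,\dots,k\}$. For $B=\sum b_{L,T}X_LF_T$, define

$$|B|=\sum_{L,T}\big(\tfrac32\big)^{|L\cup T|}|b_{L,T}|,$$

and let $|B|_l$ be the same sum restricted to supports containing $l$. Then

$$\|B\|\le|B|,\qquad|BB'|\le|B||B'|,\qquad|BB'|_l\le|B|_l|B'|+|B||B'|_l.\tag{5}$$

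Write $[x,B]=xB-Bx$, and let $x\in\{X_l,F_l\}$. The commutator of $x$ with a monomial vanishes unless its support contains $l$. In that case, since $[X_l,F_l]=-F_l$, it is zero or a signed monomial with the same support. Thus

$$|[x,B]|\le|B|_l.\tag{6}$$

### A.2 The factors are nearly local

Fix $0\le k\le N$, and set $Y_j=J_k^{-1}X_jJ_k=X_j+Z_j$. For $j>k$, $X_j$ commutes with $J_k$, so $Z_j=0$. For $j\le k$ we claim that

$$X_jJ_k-J_kX_j=u_j\,(X_jJ_k-J_kX_j-J_kF_j).$$

Apply both sides to $V$ and evaluate at $s$. If $s_j=1$, both vanish. If $s_j=0$, let $v=\mathbb E[V(s'\cup\{j\})]$, where $s'$ is drawn from $J_k(s,\cdot)$. Then $X_jJ_kV$, $J_kX_jV$ and $J_kF_jV$ take the values $0$, $u_j(s)v$ and $(1-u_j(s))v$. Both sides equal $-u_j(s)v$, which proves the claim.

The identity holds for all $t\in[0,1]$ and is polynomial in $t$. Since $J_k(0)=I$, we can multiply it on the left by the formal power series $J_k(t)^{-1}$. This gives

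$$Z_j=u_j(Y)(Z_j-F_j)\quad(j\le k),\qquad u_j(Y):=c_j\Big(I-\prod_i(I-tp_{ij}Y_i)\Big),\tag{7}$$

where the product is taken in increasing order of $i$. For every $j$ we have $u_j(Y)=J_k^{-1}u_jJ_k$. In particular $B_{k+1}=u_{k+1}(Y)$ when $k<N$.

The series $u_j(Y)$ carries a factor $t$. Hence, if two candidate families $Z$ agree modulo $t^n$, the right-hand sides of (7) agree modulo $t^{n+1}$. Iterating (7) from $Z=0$ therefore produces one more correct coefficient in each round. All coefficients of all iterates lie in $\mathcal A_k$.

**Lemma 2.** *Assume (2). At $t=1$ we have $|Z_j|\le1/6$ for every $j$ and every level $0\le k\le N$. Moreover, for $1\le k\le N$:*

*(i) $B_{k,m}\in\mathcal A_{k-1}$, and its monomials have size at most $m$.*

*(ii) $B_k=\sum_mB_{k,m}$, with $|B_k|\le\frac1{10}$ and $\sum_{m>K}|B_{k,m}|\le\frac13(8\lambda)^{K+1}$.*

*(iii) $|B_k|_l\le\Gamma_{lk}$ for every $l$.*

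*Proof.* We prove the corresponding statements for every $u_j(Y)$, at any fixed level $k$.

(i) Call a series *local* if the monomials in its coefficient of $t^m$ have size at most $m$, for every $m$. Call it *local off $j$* if they contain at most $m$ nodes other than $j$. Both classes are closed under sums and products.

Suppose each $Z_i$ is local off $i$. Then $t(X_i+Z_i)$ is local, so $u_j(Y)$ is local, and $u_j(Y)(Z_j-F_j)$ is local off $j$. Induction over the iterates proves (i).

(ii) Give a series $\sum_m b_mt^m$ with operator coefficients the submultiplicative norm $\sum_m\tau^m|b_m|$. We use two sets of constants:

$$(\tau,y,\alpha)=\big(1,\tfrac53,\tfrac1{10}\big)\qquad\text{and}\qquad(\tau,y,\alpha)=\big(\tfrac1{8\lambda},\tfrac94,\tfrac13\big).$$

Both satisfy $\alpha y=y-\frac32$. Both also satisfy $e^{\tau\lambda y}-1\le\alpha$, since $e^{1/12}<1.1$ and $e^{9/32}<4/3$.

Suppose every $Z_i$ has norm at most $y-\frac32$. Then $Y_i$ and $Z_i-F_i$ have norm at most $y$. Using $c_j\ge1$, the norm of $u_j(Y)$ is at most

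$$c_j\Big(\prod_i(1+\tau p_{ij}y)-1\Big)\le c_j\big(e^{\tau\lambda y/c_j}-1\big)\le e^{\tau\lambda y}-1\le\alpha .$$

The next iterate of $Z_j$ thus has norm at most $\alpha y=y-\frac32$. These bounds hold for all iterates. They pass to the limit because each coefficient eventually stabilizes.

In particular, the series converge absolutely at $t=1$. Evaluating the formal identity $J_k(t)Y_j(t)=X_jJ_k(t)$ there shows that their sums are the actual operators. The first set of constants gives the bounds $1/6$ and $1/10$. The second bounds the tail by $\tau^{-(K+1)}/3$.

(iii) Work at $t=1$. Define nonnegative matrices

$$g_{lj}=|u_j(Y)|_l,\qquad f_{lj}=|Z_j|_l+\tfrac32\mathbf 1[l=j].$$

The entry $f_{lj}$ bounds both $|Y_j|_l$ and $|Z_j-F_j|_l$. Apply (5) to the two formulas in (7), using $\prod_i(1+\frac53p_{ij})\le e^{1/12}<\frac{11}{10}$. Entrywise,

$$g\le\tfrac{11}{10}fW,\qquad f\le\tfrac32I+\tfrac53g+\tfrac1{10}f .$$

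The second inequality also holds in columns $j>k$, where $Z_j=0$. It gives $f\le\frac53I+\frac{50}{27}g$, and hence $g\le2W+\frac52gW$. Since $(\frac52W)^n\to0$, iteration yields $g\le\Gamma$. □

### A.3 Errors are not amplified

Multiplying the norms of the signed factors would give a bound exponential in $N$. We instead move each error past the factors that follow it. Put

$$U_k=G_{k+1}\cdots G_N=J_k^{-1}J_N,\qquad\Psi_k(B)=U_k^{-1}BU_k .$$

Each $\Psi_k$ preserves sums and products, and $\Psi_N$ is the identity.

**Lemma 3.** *Assume (2) and (3). For $1\le k\le N$,*

$$\|\Psi_k(x)-x\|\le\tfrac12\qquad\text{for all }x\in\{X_1,\dots,X_N,F_1,\dots,F_k\}.\tag{8}$$

*Consequently,*

$$\|\Psi_k(B)\|\le|B|\quad(B\in\mathcal A_k),\qquad\|\Psi_k(D_k)\|\le3,\qquad\|\Psi_k(G_k)^{-1}\|\le\tfrac{10}7.\tag{9}$$

*Proof.* We first show that (8) implies (9) at the same level. By (8), the image of each generator of $\mathcal A_k$ has norm at most $3/2$, which gives the first bound. Next, $\|\Psi_k(D_k)\|\le\|D_k\|+\frac12+\frac12\le3$. Finally, Lemma 2 gives $\|\Psi_k(G_k)-I\|\le3|B_k|\le3/10$, and the Neumann series gives the third bound.

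We prove (8) by downward induction on $k$. It is trivial for $k=N$. Suppose it holds at all levels $m>k$.

If $x=X_l$ with $l>k$, then $x$ commutes with $J_k$. Thus $\Psi_k(x)=J_N^{-1}X_lJ_N$, which is within $1/6$ of $x$ by Lemma 2.

Otherwise $x\in\{X_l,F_l\}$ with $l\le k$. For $m>k$, we have $U_{m-1}=G_mU_m$, and $x$ commutes with $D_m$. Therefore

$$\Psi_{m-1}(x)-\Psi_m(x)=\Psi_m\big(G_m^{-1}[x,G_m]\big)=\Psi_m(G_m)^{-1}\,\Psi_m([x,B_m])\,\Psi_m(D_m).$$

Here $[x,B_m]\in\mathcal A_m$. By (9), (6) and Lemma 2(iii), the right-hand side has norm at most $\frac{30}7\Gamma_{lm}$. Summing over $m>k$ and using (3),

$$\|\Psi_k(x)-x\|\le\tfrac{30}7\cdot\tfrac4{35}=\tfrac{24}{49}<\tfrac12 .\qquad\square$$

We can now finish the proof. Let $\zeta=(8\lambda)^{K+1}$ and

$$\Delta_k=\sum_{m>K}B_{k,m},\qquad E_k=\Psi_k(G_k^{-1}\Delta_kD_k).$$

Lemmas 2 and 3 give $\|E_k\|\le\frac{10}7\cdot\frac\zeta3\cdot3=\frac{10}7\zeta$.

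Since $\tilde G_k=G_k-\Delta_kD_k$, we have $\tilde G_kU_k=U_{k-1}(I-E_k)$. Applying this for $k=N,N-1,\dots,1$ gives

$$\tilde G_1\cdots\tilde G_N=J_N(I-E_1)\cdots(I-E_N).$$

The matrices $J_N$ and $C$ are stochastic, so they have norm 1. Hence

$$\|\tilde P_a-P_a\|\le\big(1+\tfrac{10}7\zeta\big)^N-1\le e^{10N\zeta/7}-1\le2N\zeta .$$

The last step uses convexity, $N\zeta\le1/4$ and $e^{5/14}<3/2$. Lemma 1 now proves Proposition 1. □

## B PROOF OF PROPOSITION 2

We use two facts from [9] about functions on the subsets of an $n$-element set. All subset sums $\sum_{L\subseteq s}f(L)$, and the inverse transform, can be computed in $O(n2^n)$ operations. All convolution values $\sum_{T\subseteq s}f(T)g(s\setminus T)$ can be computed in $O(n^22^n)$ operations. By taking complements, the latter bound also applies to

$$s\longmapsto\sum_{T\cap s=\emptyset}f(T)\,g(s\cup T).\tag{10}$$

**Grouping.** By Lemma 2(i), $\sum_{m\le K}B_{k,m}$ is a combination of monomials of size at most $K$. Say that a set $U$ of nodes *separates* $X_LF_T$ if $T\subseteq U$ and $L\cap U=\emptyset$.

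A uniformly random $U$ separates each such monomial with probability at least $2^{-K}$. Deciding the membership of one node at a time by conditional expectations, we deterministically find a $U$ that separates at least this fraction of any given list. Make the separated monomials a group, remove them and repeat. There are at most $3^N$ monomials, so $O(N2^K)$ groups suffice.

**Applying a group.** Consider a group with separating set $U$ and coefficients $b_{L,T}$. Write $\sigma=s\setminus U$ and $\rho=s\cap U$. The group maps $V$ to

$$s\longmapsto\sum_{T\subseteq U\setminus\rho}\beta(\sigma,T)\,V(\sigma\cup\rho\cup T),\qquad\beta(\sigma,T)=\sum_{L\subseteq\sigma}b_{L,T}.$$

All $2^N$ values of $\beta$ are obtained by subset sums in $O(N2^N)$ operations. For each fixed $\sigma$, the remaining sum has the form (10) on $U$. One group therefore costs $O(N^22^N)$.

The operator $D_k$ costs $O(2^N)$. The operator $C$ is a product of $N$ single-node operators and costs $O(N2^N)$. Over all groups and all $N$ factors, a backup costs $O(N^42^{N+K})$.

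**Preprocessing.** For $0<x\le1$, the number of monomials of size at most $m$ is at most $(1+2x)^Nx^{-m}$. Fix $0<x\le1/2$ and put $\Lambda=(1+2x)^{2N}x^{-K}$.

For one action, we obtain all $B_{k,m}$ with $m\le K$ by iterating (7) modulo $t^{K+1}$. This takes polynomially many additions and multiplications of series. In each multiplication, both series are local off a common node. It therefore involves at most $9(K+1)^2\Lambda$ pairs of monomials, and each pair takes polynomial time.

Grouping costs $\mathrm{poly}(N)2^K$ times the number of monomials of size at most $K$. Using the count above with $2x$ in place of $x$, this is at most

$$\mathrm{poly}(N)\,2^K(1+4x)^N(2x)^{-K}\le\mathrm{poly}(N)\,\Lambda .$$

Numbering the nodes takes polynomial time. Preprocessing thus costs $\mathrm{poly}(N)\Lambda$ per action.

With $x=1/5$ we get $\Lambda=1.96^N5^K$, so this cost is $O(2^N5^K)$. If $K\le N/5$, the choice $x=1/20$ gives $\Lambda=1.21^N20^K\le1.92^N2^K$, so the cost is $O(2^{N+K})$. Adding the $H|A|$ backups completes the proof. □

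## C PROOF OF PROPOSITION 3

All values $q_i(s)$ can be tabulated in $O(N2^N)$ operations by adding one node to $s$ at a time. Given $s$, the set $R$ of newly infested nodes is independent of the set $L$ of cured nodes. The next state is $(s\cup R)\setminus L$.

**(a)** For each set $R$ with $|R|\le K$, apply the single-node cure operators outside $R$ to the function $s\mapsto V(s\cup R)$, defined for $s\cap R=\emptyset$. Multiply the result at $s$ by

$$\prod_{i\in R}q_i(s)\prod_{i\notin s\cup R}(1-q_i(s)),$$

and sum over $R$. Each $R$ costs $O(N2^{N-|R|})$. The omitted probability is that of more than $K$ new infestations, which is at most $\Pr[\mathrm{Bin}(N,p)>K]$.

**(b)** Condition on $L$, which has at most $2^b$ possible values. Its probability given $s$ is an explicit product. It suffices, for each $L$, to compute $\mathbb E[V_L(s\cup R)]$ at all $s$, where $V_L(s')=V(s'\setminus L)$.

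By inverting subset sums, write $V_L(s')=\sum_{T\cap s'=\emptyset}g(T)$. Put $\omega(U)=\prod_{\{i,j\}\subseteq U}(1-p_{ij})>0$, where the product is over unordered pairs. Such products over induced subgraphs are also used in [15]. By symmetry,

$$\mathbb E[V_L(s\cup R)]=\sum_{T\cap s=\emptyset}g(T)\prod_{j\in s,\,i\in T}(1-p_{ji})=\frac1{\omega(s)}\sum_{T\cap s=\emptyset}\frac{g(T)}{\omega(T)}\,\omega(s\cup T).$$

This has the form (10), and costs $O(N^22^N)$ for each $L$.

**(c)** The hypothesis is a quantitative form of the mean-field condition in [16], and we use Maurey's sampling argument. Put $\nu_{ji}=-\ln(1-p_{ji})$. For a set $\sigma$ of nodes, define

$$\hat q_i(\sigma)=1-\prod_{j\in\sigma}(1-p_{ji})^m .$$

Let $\bar q_i(\sigma)$ equal $0$ if $\hat q_i<1/m$, equal $1$ if $\hat q_i>1-1/m$, and equal $\hat q_i$ otherwise.

A Bernoulli variable of mean $q_i(s)$ can be generated by *forcing* its value with some probability $\phi_i$, and otherwise using mean $\bar q_i$:

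- If $q_i>\bar q_i$, force the value 1, with $\phi_i=(q_i-\bar q_i)/(1-\bar q_i)$.
- If $q_i<\bar q_i$, force the value 0, with $\phi_i=(\bar q_i-q_i)/\bar q_i$.
- If $q_i=\bar q_i$, take $\phi_i=0$.

In every case $\phi_i\le m|q_i-\hat q_i|+1/m$.

Fix $s$, and form $\sigma$ by keeping each node of $s$ independently with probability $1/m$. Then $m\sum_{j\in\sigma}\nu_{ji}$ has mean $\sum_{j\in s}\nu_{ji}$ and variance at most $m\sum_j\nu_{ji}^2$. The map $z\mapsto1-e^{-z}$ is 1-Lipschitz on $[0,\infty)$, so Cauchy–Schwarz gives $\mathbb E\sum_i|q_i-\hat q_i|\le N/m^2$. Consequently, some $\sigma$ satisfies

$$|\sigma|+\sum_i\phi_i\le3N/m .$$

Assign such a $\sigma$ to each $s$ by enumerating the sets of size at most $3N/m$.

With this assignment, the forcing events are independent across nodes. By the exponential Markov inequality, more than $9N/m$ of them occur with probability at most

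$$\exp\big((3(e-1)-9)N/m\big)\le e^{-3N/m}.$$

Discard these outcomes.

Now enumerate the triples $(\sigma,R_0,R_1)$ with $|\sigma|\le3N/m$ and $|R_0|+|R_1|\le9N/m$, where $R_0$ and $R_1$ are the disjoint sets forced to 0 and to 1. For a fixed triple, the transition is a product of single-node operators, so it can be applied to $V$ in $O(N2^N)$ operations. At each state assigned to $\sigma$, add the result weighted by the probability of $(R_0,R_1)$. There are at most $\binom N{\le9N/m}^3$ triples, which gives the stated cost. □
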